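# The Fluctuations Of The Empirical Distribution Of Canonical Correlation Coefficients Under Finite Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ and $Y$ be independent real matrices of sizes $p_1\times n$ and $p_2\times n$, each with i.i.d. entries of mean zero and variance one, and let $p_1/n$ and $p_2/n$ converge in $(0,1)$. Denote the squared sample canonical correlation coefficients by $\lambda_1,\dots,\lambda_{p_1}$. With no further assumption on the entries, we find the asymptotic law of $\sum_i f(\lambda_i)$ for $f$ analytic near $[0,1]$. After centering and scaling, the statistic behaves like its Gaussian counterpart plus an independent, explicit, compensated compound Poisson variable. The law computed for Gaussian data is asymptotically correct for all smooth $f$ if and only if

$$E\min(X_{11}^4,s^4)\cdot E\min(Y_{11}^4,s^4)=o(s^2),\qquad s\to\infty .$$

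For equal entry laws this reads $s^3P(|X_{11}|>s)\to0$. For power tails of indices $q_1,q_2\in(2,4)$, Pillai's trace has a non-normal limit when $q_1+q_2=6$, and normal fluctuations of order $n^{(6-q_1-q_2)/4}$ when $q_1+q_2<6$. Finally, if $s^3P(|Y_{11}|>s)\to0$, the Gaussian law is correct for an arbitrary full-rank $X$ that is independent of $Y$ and has equal leverages.

**Keywords:** Canonical correlation coefficients; Linear spectral statistics; Heavy tails; Leverage; Lindeberg's method.

# 1 Introduction

Canonical correlation analysis measures the linear association between two groups of variables. Let the rows of $X=(X_{ij})_{p_1\times n}$ and $Y=(Y_{ij})_{p_2\times n}$ hold $n$ observations of each variable, and let $P_x,P_y$ be the orthogonal projections of $\mathbb R^n$ onto the two row spaces. The squared sample canonical correlation coefficients $\lambda_1\ge\dots\ge\lambda_{p_1}$ are the $p_1$ largest eigenvalues of $P_xP_yP_x$. Most classical tests of independence use a statistic

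$$L_n(f)=\sum_{i=1}^{p_1}f(\lambda_i).\tag{1.1}$$

The choices $f(x)=x$, $\log(1-x)$ and $x/(1-x)$ give the statistics of Pillai, Wilks and Lawley–Hotelling. Write $L_n^g(f)$ for (1.1) computed from independent standard Gaussian matrices. We say that *normal theory is valid* for $f$ if the Lévy distance between the laws of $L_n(f)$ and $L_n^g(f)$ tends to zero.

For Gaussian data of proportional dimensions, Wachter (1980) found the limit of the empirical distribution of the $\lambda_i$. The corresponding fluctuations are normal and of order one; see Dumitriu and Paquette (2012), Zheng (2012) and, for polynomials, Mingo and Popa (2013). Yang and Pan (2012) showed that Wachter's limit needs only finite second moments, and named the central limit theorem as the next problem. The central limit theorems obtained since then assume at least four moments; see Jiang, Bai and Zheng (2013), Yang and Pan (2015) and Bao, Hu, Xu and Zhang (2024).

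More is known for statistics of a single heavy-tailed matrix. Benaych-Georges and Maltsev (2016) treated Wigner matrices with tail index in $(2,4)$. For sample correlation matrices with regularly varying entries, Li, Pan, Xie and Zhou (2024) showed that the usual central limit theorem holds exactly when $s^3P(|X_{11}|>s)\to0$. Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026) studied the trace of the squared correlation matrix beyond that threshold. With two matrices, the two laws interact. Box and Watson (1962) and Mardia (1971) observed that non-normality enters the variance of a regression test through a product of two kurtoses, one for each data set.

The aim of this paper is to describe the fluctuations of (1.1) under exactly the hypotheses of Yang and Pan (2012). We assume neither symmetry nor regular variation.

Put $c_1=p_1/n$, $c_2=p_2/n$ and

$$\ell(x)=\frac{x^2}{n+x^2},\qquad a_n=nE\ell(X_{11})^2,\qquad b_n=nE\ell(Y_{11})^2,\qquad \tau_n=na_nb_n.\tag{1.2}$$

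Finite variance gives $a_n,b_n\to0$, and both are at least of order $1/n$. Define the measure

$$\nu_n(\cdot)=np_1p_2\,P\big((1-c_1)(1-c_2)\ell(X_{11})\ell(Y_{11})\in\cdot\,\big),\tag{1.3}$$

for which $\int t^2d\nu_n=c_1c_2(1-c_1)^2(1-c_2)^2\tau_n$.

Let $\mu=c_1+c_2-2c_1c_2$ and $v=c_1c_2(1-c_1)(1-c_2)$. For $t$ in the interval $\mathcal I=\{(h-c_1)(k-c_2):0\le h,k\le1\}$, consider the probability measure on $[0,1]$

$$\omega_t(dx)=\frac{\sqrt{(4v-(x-\mu)^2)_+}}{2\pi\,(v+t^2-t(x-\mu))}\,dx+\Big(1-\frac v{t^2}\Big)_+\delta_{\mu+t+v/t}(dx),$$

whose atom is absent when $t^2\le v$. Set

$$\Phi_f(t)=\int_0^t\!\!\int f'(x)\,\omega_s(dx)\,ds.\tag{1.4}$$

For example, $\Phi_f(t)=t$ if $f(x)=x$, and $\Phi_f(t)=2\mu t+t^2$ if $f(x)=x^2$. Let $\Pi_n(f)$ be independent of $L_n^g(f)$, with

$$Ee^{i\theta\Pi_n(f)}=\exp\int\big(e^{i\theta\Phi_f}-1-i\theta\Phi_f\big)\,d\nu_n .$$

**Theorem 1.** *Assume that*

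*(a) the $X_{ij}$ are i.i.d. and real, with $EX_{11}=0$ and $EX_{11}^2=1$;*

*(b) the $Y_{ij}$ are i.i.d. and real, with $EY_{11}=0$ and $EY_{11}^2=1$;*

*(c) $c_1$ and $c_2$ converge to limits in $(0,1)$;*

*(d) $X$ and $Y$ are independent.*

*Let $f$ be real on $[0,1]$ and analytic in a neighbourhood of it. Then*

$$EL_n(f)=EL_n^g(f)+\int\big(\Phi_f(t)-\Phi_f'(0)t\big)\,\nu_n(dt)+o(1+\tau_n),\tag{1.5}$$

*and the Lévy distance between the laws of*

$$\frac{L_n(f)-EL_n(f)}{\sqrt{1+\tau_n}}\qquad\text{and}\qquad\frac{L_n^g(f)-EL_n^g(f)+\Pi_n(f)}{\sqrt{1+\tau_n}}\tag{1.6}$$

*tends to zero. If both entry laws have a finite moment of some order greater than two, the same holds for every real $f\in C^\infty[0,1]$.*

**Remark 1.** Suppose that $\tau_n\to\infty$ and $f'>0$ on $[0,1]$. Then $\Phi_f(t)\ge t\min f'$ for $t\ge0$, so $\int\Phi_f^2d\nu_n$ is of order $\tau_n$ and

$$\frac{L_n(f)-EL_n(f)}{(\int\Phi_f^2d\nu_n)^{1/2}}\Rightarrow N(0,1).$$

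For $f(x)=x^2$, the bias in (1.5) is of order $\tau_n$ and dominates the fluctuations. The normal theory test based on this statistic then rejects a true null hypothesis with probability tending to one.

**Remark 2.** Suppose that $P(|X_{11}|>s)\sim A_1s^{-q_1}$ and $P(|Y_{11}|>s)\sim A_2s^{-q_2}$, with $A_1,A_2>0$ and $q_1,q_2\in(2,4)$. Then $\tau_n$ is of order $n^{(6-q_1-q_2)/2}$. If $q_1+q_2=6$, then $t^2\nu_n(dt)$ converges weakly to $t^2\nu(dt)$. With $c_1,c_2$ at their limits, $\nu$ is the image of

$$c_1c_2A_1A_2q_1q_2\,x^{-q_1-1}y^{-q_2-1}dx\,dy\quad\text{under}\quad(x,y)\mapsto\frac{(1-c_1)(1-c_2)x^2y^2}{(1+x^2)(1+y^2)},\quad x,y>0.$$

The centered Pillai trace therefore converges to the sum of a normal variable and an independent infinitely divisible variable with Lévy measure $\nu$.

The next theorem says exactly when the Gaussian calibration may be used.

**Theorem 2.** *Under (a)–(d), the following are equivalent.*

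*(i) $E\min(X_{11}^4,s^4)\cdot E\min(Y_{11}^4,s^4)=o(s^2)$ as $s\to\infty$.*

*(ii) Normal theory is valid for every real $f\in C^\infty[0,1]$.*

*(iii) Normal theory is valid for Pillai's trace.*

*If they hold and $\lim(c_1+c_2)<1$, normal theory is also valid for the Wilks and Lawley–Hotelling statistics.*

Condition (i) holds if the two laws have finite moments of orders $q_1,q_2\in[2,4]$ with $q_1+q_2=6$. For equal laws it is equivalent to $s^3P(|X_{11}|>s)\to0$.

Sufficiency comes from a result in which $X$ has no structure. The numbers $h_j=(P_x)_{jj}$ are called the leverages of $X$.

**Theorem 3.** *Assume (b)–(d) and $s^3P(|Y_{11}|>s)\to0$. Let $X$ be any random matrix that has rank $p_1$ with probability tending to one and satisfies*

$$b_n\sum_{j=1}^n(h_j-c_1)^2\to0\quad\text{in probability}.\tag{1.7}$$

*Then normal theory is valid for every real $f\in C^\infty[0,1]$. If $\lim(c_1+c_2)<1$, it is also valid for the Wilks and Lawley–Hotelling statistics.*

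**Remark 3.** If every $p_1$ columns of $X$ are linearly independent, the columns can be multiplied by positive weights, depending on $X$ only, so that all leverages equal $c_1$ (Tyler (1987), Forster (2002)). After this reweighting (1.7) is automatic, whatever the tails and the dependence within $X$.

The strategy of the proof is as follows. If either matrix is Gaussian, the law of the other is irrelevant, so the errors should be governed by the product $a_nb_n$. To obtain this product we delete a variable and an observation in turn. The two resulting Schur complement formulas form a contracting system. They show that the $j$th observation contributes $\Phi_f$ evaluated at the product of its two centered leverages.

When $\tau_n\to\infty$, the Efron–Stein inequality then finishes the proof. For the mean, and for bounded $\tau_n$, we use Lindeberg's method (see Chatterjee (2006)) with one matrix frozen, as Yang and Pan (2012) did. Here whole rows are replaced, and the replacement errors accumulate to $\Pi_n(f)$. The use of self-normalized moments follows Giné, Götze and Mason (1997) and the work on correlation matrices cited above.

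# 2 Proof of Theorem 1

The proof has five steps. We write $\Phi=\Phi_f$ and

$$\delta_n=n^{-1}+a_nb_n=(1+\tau_n)/n,\qquad \varepsilon_n=a_n+b_n+n^{-1/4}.$$

The letters $c,C$ denote positive constants, and $\hat u=u/|u|$ for a nonzero vector $u$.

## 2.1 Step 1: Determinant identities

Extend $f$ to a smooth real function $F$ supported in $|z|\le3$. In the analytic case take $F=\Re f$ near $[0,1]$. In the smooth case take the real part of an almost analytic extension (Dimassi and Sjöstrand (1999), Chapter 8). Put $d\sigma=(2\pi)^{-1}\nabla^2F\,d^2z$ and $\eta=\min\{1,\operatorname{dist}(z,[0,1])\}$. Then $f(\lambda)=\int\log|z-\lambda|\,d\sigma$, and $\int\eta^{-C}d|\sigma|<\infty$ for every $C$. With $w=1/z$,

$$L_n(f)=p_1f(0)+\int\log|D|\,d\sigma,\qquad D=\det(I-wP_xP_y).\tag{2.1}$$

Throughout, $|z|\le3$ and $z\notin[0,1]$. In the analytic case $\eta$ is bounded below by an arbitrary fixed positive constant. Both $A\lesssim B$ and $A=O(B)$ mean $|A|\le C\eta^{-C}B$, and *bounded* means $O(1)$. The notation $o(B)$ means in addition that the ratio tends to zero for each fixed $z$. By Minkowski's inequality and dominated convergence, such estimates may be integrated against $\sigma$.

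The segment $z-[0,1]$ lies in a half-plane at distance at least $\eta$ from the origin. This gives the following fact.

**(A)** Every average of numbers $(z-\lambda)^{-1}$, $\lambda\in[0,1]$, is bounded and has a bounded reciprocal. The same holds for every average of reciprocals of such averages.

Let $\beta=\int(z-x)^{-1}\omega_0(dx)$, so that $z=\mu+\beta^{-1}+v\beta$. Stieltjes inversion shows that $\int(z-x)^{-1}\omega_t(dx)=\beta/(1-t\beta)$. The point $\mu+t+v/t$ equals $0$ and $1$ at the two ends of $\mathcal I$, so $\omega_t$ is indeed supported in $[0,1]$. By (A), $(1-t\beta)^{\pm1}$ is bounded for $t\in\mathcal I$. Differentiation in $t$ gives

$$\Phi(t)=\int\log|1-t\beta|\,d\sigma.\tag{2.2}$$

We extend $\Phi$ to $\mathbb R$ so that it and its first four derivatives are bounded uniformly in $n$.

**Arrays.** Let $\varsigma^2=E(Y_{11}^2\mid|Y_{11}|\le\sqrt n)$, which tends to one. An *array of depth* $d\le\sqrt n$ is obtained from $(X,Y)$ in two nonrandom stages. Some rows of $Y$ are replaced by independent $N(0,\varsigma^2I)$ rows. Then at most $d$ variables (rows) and observations (columns of both matrices) are deleted.

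We keep the names $X,Y$ for an array, and all estimates are uniform over arrays. The quantities $\beta,\Phi,a_n,b_n$ and the truncation level $\sqrt n$ refer to the original dimensions. Averages over $j$ are taken over the observations present. Each statement about $Y$ has a counterpart for $X$, with $a_n$ and $b_n$ exchanged.

Put $S_x=XX^T/n$ and $S_y=YY^T/n$. Outside an event of probability $Ce^{-cn}$,

$$S_x\ge cI,\quad S_y\ge cI,\quad \operatorname{tr}S_x^{-1}\ge cn,\quad\operatorname{tr}S_y^{-1}\ge cn.\tag{2.3}$$

For i.i.d. entries the first two bounds are Lemma 1. Suppose $Y$ consists of original rows $Y'$ and Gaussian rows $Y''$. Projecting off the rows of $Y'$ shows that $|Y'^Ta+Y''^Tb|\ge c\sqrt n|b|$. This norm is also at least $c\sqrt n|a|-C\sqrt n|b|$, and the two bounds give $S_y\ge cI$. The trace bounds hold because $(S^{-1})_{ii}\ge1/S_{ii}$ and the $S_{ii}$ are independent with bounded means.

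From now on we ignore events of probability $Ce^{-c\sqrt n}$. Quantities that use (2.3) are set to zero where it fails. All variables that we integrate are then at most a power of $n/\eta$, so no estimate is affected.

**Adding a variable.** Let $T=I-wP_x$, $R=I-P_y$ and $\Gamma=S_x^{-1/2}(XY^T/n)S_y^{-1/2}$. Define

$$M=T-TY^T(YTY^T)^{-1}YT,\qquad m=\frac{\operatorname{tr}M}{\operatorname{tr}R},\qquad N=\frac Mm-R,$$

$$W=(YTY^T/n)^{-1}=S_y^{-1/2}(I-w\Gamma^T\Gamma)^{-1}S_y^{-1/2},\qquad\alpha_y=\frac{\operatorname{tr}W}{\operatorname{tr}S_y^{-1}},$$

and define $\alpha_x$ symmetrically. Note that $M=RMR$, $\operatorname{tr}N=0$ and $D=\det(YTY^T)/\det(YY^T)$. Append a row $y^T$ to $Y$ as row $i$, and mark the new quantities by $+$. Schur complements give

$$\frac{D^+}{D}=\frac{y^TMy}{y^TRy}=\frac{((S_y^+)^{-1})_{ii}}{W^+_{ii}},\qquad M^+=M-\frac{Myy^TM}{y^TMy}.\tag{2.4}$$

By (A), the ratio in (2.4), $m$ and $\alpha_y$ are bounded with bounded reciprocals. Since $y$ is any real vector with $Ry\ne0$, also $\|M\|,\|N\|\lesssim1$.

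**Deleting an observation.** A superscript $(j)$ indicates that the observation $(x_j,y_j)$ is deleted. Let $u,u'$ be the unit vectors along $(S_x^{(j)})^{-1/2}x_j$ and $(S_y^{(j)})^{-1/2}y_j$. With $\Gamma=\Gamma^{(j)}$, put

$$\alpha_{xj}=u^T(I-w\Gamma\Gamma^T)^{-1}u,\quad\alpha_{yj}=u'^T(I-w\Gamma^T\Gamma)^{-1}u',\quad\gamma_j=u^T(I-w\Gamma\Gamma^T)^{-1}\Gamma u'.$$

The leverage $h_j$ equals $s/(1+s)$ with $s=x_j^T(S_x^{(j)})^{-1}x_j/n$, and likewise for $k_j=(P_y)_{jj}$. Now

$$D=\det\begin{pmatrix}XX^T&wXY^T\\YX^T&YY^T\end{pmatrix}\Big/\big(\det XX^T\det YY^T\big),$$

and one observation changes the block matrix by rank two. Writing $h=h_j$ and $k=k_j$, the matrix determinant lemma gives

$$\begin{aligned}\rho_j:=\frac D{D^{(j)}}={}&(1-h+h\alpha_{xj})(1-k+k\alpha_{yj})-whk\alpha_{xj}\alpha_{yj}\\&-2w\sqrt{hk(1-h)(1-k)}\,\gamma_j-w(1-w)hk\gamma_j^2.\end{aligned}\tag{2.5}$$

Appending the $j$th coordinate vector to $Y$ turns $P_y$ into $P_y^{(j)}\oplus1$. Compute the resulting $D^+$ as $\det(X(I-wP_y^+)X^T)/\det XX^T$ and compare with (2.4). This gives

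$$\frac{M_{jj}}{R_{jj}}\,\rho_j=1-h+(1-w)h\alpha_{xj}.\tag{2.6}$$

The right side is $z-1$ times an average as in (A). Hence $\rho_j^{\pm1}$ is bounded.

Let $\mathring h_j,\mathring k_j$ be the leverages minus their averages over $j$. Expand the following polynomial around these averages:

$$\begin{aligned}B(h,k)&=(1-h+h\alpha_x)(1-k+k\alpha_y)-whk\alpha_x\alpha_y\\&=B_0+B_1\mathring h+B_2\mathring k+B_3\mathring h\mathring k.\end{aligned}$$

Put $e_j=|\alpha_{xj}-\alpha_x|+|\alpha_{yj}-\alpha_y|+|\gamma_j|$. Since $B(h,1)=\alpha_y(1-h+(1-w)h\alpha_x)$, (2.5) and (2.6) yield

$$\rho_j=B(h_j,k_j)+O(e_j),\qquad\Big(\alpha_y\frac{M_{jj}}{R_{jj}}-1\Big)\rho_j=R_{jj}(B_2+B_3\mathring h_j)+O(e_j).\tag{2.7}$$

Finally, deleting a row of $Y$ changes $m$ by $O(1/n)$, and deleting an observation changes $\alpha_x,\alpha_y$ by $O(1/n)$. Indeed, the matrices whose traces define them are bounded and change by bounded rank.

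## 2.2 Step 2: Truncation, quadratic forms and leverages

Let $y=(y_j)$ be a row or a column of $Y$ in an array. Let $J$ be the set of positions of original entries with $|y_j|>\sqrt n$. Obtain $y^0$ by redrawing these entries from the law of $Y_{11}$ given $|Y_{11}|\le\sqrt n$. Then $y^0$ has independent entries, is independent of $J$, and

$$P(j\in J)\le4b_n/n,\quad|Ey_j^0|\le2/\sqrt n,\quad E(y_j^0)^2=\varsigma^2,\quad E(y_j^0)^4\le Cnb_n.$$

Consequently, for deterministic $A$ with $\|A\|\le C$,

$$E|y^{0T}Ay^0-\varsigma^2\operatorname{tr}A|^2\le Cn\Big(1+b_n\sum_j|A_{jj}|^2\Big).\tag{2.8}$$

**Ratios of quadratic forms.** Let $\xi_j$ be nonzero deterministic real vectors with $\|\sum\xi_j\xi_j^T\|\le C$ and $\sum|\xi_j|^2\ge cn$. Let $u$ be the unit vector along $\sum y_j\xi_j$, and put $\kappa=n^{-2}\sum_{j\ne l}(\hat\xi_j^T\hat\xi_l)^2$. We claim that, if $\|A\|\le1$ and $\sum\xi_j^TA\xi_j=0$, then

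$$E|u^TAu|^2\le C\Big(\frac1n+b_n^2\kappa+\frac{b_n}n\sum_j|\hat\xi_j^TA\hat\xi_j|^2\Big).\tag{2.9}$$

We also claim that, if $u'$ is an independent vector of the same kind, built from $X$ or $Y$, then for every $A$ with $\|A\|\le1$,

$$E|u^TAu'|^2\le C\big(n^{-1}+\varepsilon_n^2(\kappa+\kappa')\big).\tag{2.10}$$

Let $u_0$ be the unit vector along $\sum y_j^0\xi_j$, chosen arbitrarily if the sum vanishes. The diagonal part of $|\sum y_j^0\xi_j|^2$ is at least $\sum\min\{(y_j^0)^2,1\}|\xi_j|^2$, which has mean at least $cn$ and variance at most $Cn$. The off-diagonal part has second moment at most $Cn$ by (2.8). Hence $|\sum y_j^0\xi_j|^2\ge cn$ except with probability $C/n$. It follows that $\|Eu_0u_0^T\|\le C/n$, and by (2.8) that (2.9) holds for $u_0$.

Let $\mathcal V$ be the matrix with columns $u_0$ and $\hat\xi_j$, $j\in J$. Let $\Omega^2$ be the sum of the squared moduli of the off-diagonal entries of $\mathcal V^T\mathcal V$ and $\mathcal V^TA\mathcal V$. If $\Omega\le1/2$, then $u=\mathcal Va$ with $|a|^2\le2$. Otherwise $|u^TAu|\le2\Omega$. In both cases

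$$|u^TAu|^2\le4\Big(|u_0^TAu_0|^2+\sum_{j\in J}|\hat\xi_j^TA\hat\xi_j|^2+\Omega^2\Big).\tag{2.11}$$

With $\Xi=\sum\hat\xi_j\hat\xi_j^T$ we have $\sum_{j,l}|\hat\xi_j^TA\hat\xi_l|^2\le\|\Xi\|_F^2\le n+n^2\kappa$. Since $J$ is independent of $u_0$,

$$E\Omega^2\le C(b_n/n+b_n^2\kappa).\tag{2.12}$$

This proves (2.9).

For (2.10), define $\Omega,\Omega'$ from the Gram matrices alone. Then $|u^TAu'|^2\le4(\|\mathcal V^TA\mathcal V'\|_F^2+\Omega^2+\Omega'^2)$. The first term has expectation at most $\|E\mathcal V\mathcal V^T\|_F\|E\mathcal V'\mathcal V'^T\|_F$, and $\|E\mathcal V\mathcal V^T\|_F^2\le C(n^{-1}+b_n^2\kappa)$. This proves (2.10).

We shall use these bounds conditionally, taking for the $\xi_j$ the columns of $R$ or of $S_y^{-1/2}$. For both families, in arrays of depth at most $\sqrt n/2$,

$$E\kappa\le C/n.\tag{2.13}$$

To see this, delete rows $i,l$ of $Y$ and let $R'$ be the new $R$. The $\{i,l\}$ block of $(YY^T)^{-1}$ is the inverse Gram matrix of the images of the two deleted rows under $R'$. So the cosine between columns $i,l$ of $S_y^{-1/2}$ has modulus $|u^Tu'|$, where $u,u'$ are built from the columns of $R'$.

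Next delete two columns $j,l$, which form a matrix $Z$, and call the rest $Y'$. The $\{j,l\}$ block of $R$ is $(I+Z^T(Y'Y'^T)^{-1}Z)^{-1}$. So the cosine between columns $j,l$ of $R$ has modulus at most $|u^Tu'|$, where $u,u'$ are built from the columns of $(Y'Y'^T/n)^{-1/2}$.

By (2.10), the largest value $\kappa_d$ of $E\kappa$ at depth $d$ satisfies $\kappa_d\le C/n+C\varepsilon_n^2\kappa_{d+2}$. Iterating $\lceil\log_2n\rceil$ times and using $\kappa\le1$ gives (2.13).

**Leverages.** Let $H$ and $K$ be the averages of $\mathring h_j^2$ and $\mathring k_j^2$. Then

$$E\mathring h_j^2\le Ca_n,\qquad E\mathring k_j^2\le Cb_n,\qquad H+K\le C\varepsilon_n.\tag{2.14}$$

Indeed, the column $y_j$ equals its truncation except with probability $Cb_n$. The normalized trace of $(S_y^{(j)})^{-1}$ has variance at most $C/n$, by interlacing and the Efron–Stein inequality applied to the function $1/\max(x,c)$. Hence (2.8) gives $\operatorname{Var}k_j\le Cb_n$. By exchangeability, $Ek_j$ is the average leverage. Changing one row changes $H$ or $K$ by at most $4/n$, so the last bound follows from the bounded differences inequality.

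For the original matrix $X$, put

$$\tilde h_j=(1-c_1)\sum_{i=1}^{p_1}\big(\ell(X_{ij})-E\ell(X_{11})\big),$$

and let $\bar h_j$ be the point of $[-c_1,1-c_1]$ nearest to $\tilde h_j$. Define $\bar k_j$ from $Y$ in the same way. These variables depend on the $j$th observation only. We claim that

$$E(\mathring h_j-\bar h_j)^2\le E(\mathring h_j-\tilde h_j)^2=o(a_n)+O(1/n).\tag{2.15}$$

Write $S=S_x^{(j)}$ and $\varphi(s)=s/(1+s)$. The number $n/(S^{-1})_{ii}$ is the squared distance of row $i$ from the span of the other rows. Apply (2.9) with the coordinate vectors as the $\xi_j$, together with the law of large numbers. This shows that $(1-c_1)(S^{-1})_{ii}\to1$ in $L^2$.

Apply (2.9) again, now to the traceless part of $S^{-1}$. For a deterministic $s_n$ with $(1-c_1)s_n\to1$, we get

$$E|\hat x_j^TS^{-1}\hat x_j-s_n|^2=o(a_n)+O(1/n).$$

Since $|\varphi(sa)-\varphi(sb)|\le|a-b|/b$, the same mean square bound holds for $h_j-\varphi(s_n|x_j|^2/n)$.

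Setting $X_{ij}$ to zero lowers $\varphi(s_n|x_j|^2/n)$ by $\ell(X_{ij})$ times a number between $s_n(1+s_nr)^{-2}$ and $(1+s_nr)^{-1}$, where $r=\sum_{l\ne i}X_{lj}^2/n$. These two numbers are bounded, independent of $X_{ij}$, and equal to $1-c_1+o_P(1)$. By the Efron–Stein inequality, $\varphi(s_n|x_j|^2/n)-\tilde h_j$ has variance $o(a_n)$. As $\mathring h_j$ and $\tilde h_j$ are both centered, (2.15) follows.

Let $\mathcal G$ be the class of complex functions $G$ on $\mathbb R$ with $G(0)=G'(0)=0$ whose derivatives of orders two to four are bounded by a fixed constant. They satisfy $|G(x)-G(y)|\le C(|x|+|y|)|x-y|$. By (2.15) and Lemma 4, uniformly in $G\in\mathcal G$,

$$E|G(\mathring h_j)-G(\bar h_j)|+\big|EG(\bar h_j)-p_1EG((1-c_1)\ell(X_{11}))\big|=o(a_n)+O(\sqrt{a_n/n}).\tag{2.16}$$

Put $G^*(x)=p_2EG((1-c_2)x\ell(Y_{11}))$, so that $G^*/b_n\in\mathcal G$. Apply the $Y$ version of (2.16) to $x\mapsto G(\bar h_jx)/\bar h_j^2$, and then (2.16) to $G^*/b_n$. This gives

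$$nEG(\bar h_j\bar k_j)=nEG^*(\bar h_j)+o(1+\tau_n)=\int G\,d\nu_n+o(1+\tau_n).\tag{2.17}$$

## 2.3 Step 3: Deleting variables and observations in turn

In this step we may assume that $C_0\eta^{-C_0}\varepsilon_n\le1$ for a large fixed $C_0$. In the analytic case this holds for large $n$. In the smooth case the extra moment gives $\varepsilon_n\le Cn^{-c}$. If the assumption fails there, every bounded quantity is $O(1/n)$, and the bounds below are trivial.

For a variable $i$ of $Y$, let $D^{[i]}$ be the determinant with that variable deleted. Let $\Delta_d$ be $1/n$ plus the supremum of $E|D/D^{[i]}-m|^2$, and of its counterpart for $X$, over all variables and all arrays of depth $d$. We claim that

$$\Delta_d\lesssim\delta_n\qquad(d\le4).\tag{2.18}$$

Consider an array of depth $d$. The number $\alpha_y$ is an average of the ratios $W_{ii}/(S_y^{-1})_{ii}=D^{[i]}/D$, with weights at most $C/n$. Hence

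$$E|\alpha_ym-1|^2+E\Big|\frac{W_{ii}}{(S_y^{-1})_{ii}}-\alpha_y\Big|^2\lesssim\Delta_d.$$

Use this in the array without observation $j$. Apply (2.9) to the column $y_j$, with the columns of $(S_y^{(j)})^{-1/2}$ as the family and $A=(I-w\Gamma^{(j)T}\Gamma^{(j)})^{-1}-\alpha_y^{(j)}I$. Do the same for $x_j$, and apply (2.10) to $\gamma_j$. In view of (2.13),

$$Ee_j^2\lesssim n^{-1}+\varepsilon_n\Delta_{d+1}.\tag{2.19}$$

Let $\mathcal E^2$ be the sum of $n^{-1}$, $|\alpha_ym-1|^2$ and the average of the $e_j^2$. Then $E\mathcal E^2\lesssim\Delta_{d+1}$. Let $\bar r\ge c$ be the average of the $R_{jj}$. The first identity in (2.7) gives

$$B_0R_{jj}^2/\rho_j=\bar r^2+O(|\mathring h_j|+|\mathring k_j|+e_j).$$

Multiply the second identity by $B_0R_{jj}/\rho_j$ and average over $j$. The left side becomes $B_0\bar r(\alpha_ym-1)$. Since $\sum\mathring h_j=0$, we obtain

$$|B_2|\lesssim(|B_2|+\sqrt H)\sqrt{H+K}+\mathcal E.$$

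By (2.14) the term with $|B_2|$ on the right can be absorbed, so

$$|B_2|^2\lesssim\varepsilon_nH+\mathcal E^2.\tag{2.20}$$

Substituting in (2.7), we find

$$\frac{N_{jj}}{R_{jj}}=\frac{R_{jj}B_3}{\rho_j}\,\mathring h_j+r_j,\qquad E|r_j|^2\lesssim\varepsilon_na_n+\Delta_{d+1}.\tag{2.21}$$

In particular $E|N_{jj}/R_{jj}|^2\lesssim a_n+\Delta_{d+1}$.

Now delete a variable of $Y$. Apply (2.9) to the deleted row, with the columns of $R$ and the matrix $N$ of the smaller array. By (2.4), $E|D/D^{[i]}-m|^2\lesssim n^{-1}+b_n(a_n+\Delta_{d+2})$. Together with the counterpart for $X$, this gives

$$\Delta_d\le C\eta^{-C}(\delta_n+\varepsilon_n\Delta_{d+2}).$$

The coefficient of $\Delta_{d+2}$ is at most $1/2$, and all the $\Delta_d$ are bounded. Iterating $\lceil\log_2n\rceil$ times proves (2.18).

Next we identify the coefficients of $B$, for fixed $z$ and depth at most two. By (2.18), replacing one row of $Y$ by a Gaussian row changes $\log|D|$ by $O(\sqrt{\delta_n})$ in $L^2$. Once all rows are Gaussian, rotational invariance gives the $\lambda_i$ their Gaussian law. Logarithmic potentials determine measures on $[0,1]$, so the limit of Wachter (1980) holds in probability for our arrays.

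In terms of $\psi_n=n^{-1}\sum\lambda_i/(z-\lambda_i)$, this says that $\psi_n-\psi\to0$ in probability, where

$$(\psi+c_1)(\psi+c_2)=z\psi(1+\psi),\qquad\frac\psi{1+\psi}=c_1c_2\beta.$$

The definition of $M$ gives $n^{-1}\operatorname{tr}M=1-c_2-wc_1+(1-w)\psi_n+O(1/n)$. Hence $m=c_2/(c_2+\psi)+o_P(1)$. It follows that $\alpha_y=1+\psi/c_2+o_P(1)$, and likewise $\alpha_x=1+\psi/c_1+o_P(1)$. At these values the polynomial $B$ equals $(1+\psi)(1-\beta(h-c_1)(k-c_2))$. Therefore

$$\Lambda:=|B_1|+|B_3+\beta B_0|\quad\text{satisfies}\quad E\Lambda^2=o(1).\tag{2.22}$$

By (2.7) and (2.21),

$$|N_{jj}+\bar r^2\beta\mathring h_j|\lesssim|r_j|+e_j+|\mathring h_j|(\Lambda+|\mathring k_j|).$$

Here $\Lambda=\Lambda^{(j)}+O(1/n)$, and $\Lambda^{(j)}$ is independent of $\bar h_j$. So (2.15) shows that, in an array of depth one with $X$ intact,

$$E|N_{jj}+\bar r^2\beta\mathring h_j|^2=o(a_n)+O(1/n).\tag{2.23}$$

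## 2.4 Step 4: Reduction to a sum over the observations

The aim of this step is to prove that

$$\operatorname{Var}\Big(L_n(f)-\sum_{j=1}^n\Phi(\bar h_j\bar k_j)\Big)=O(1)+o(\tau_n).\tag{2.24}$$

By (2.7), $\rho_j=B_0^{(j)}(1-\beta\bar h_j\bar k_j)+\tilde r_j$, where

$$|\tilde r_j|\lesssim n^{-1}+e_j+|B_1\mathring h_j|+|B_2\mathring k_j|+\Lambda^{(j)}|\bar h_j\bar k_j|+|\mathring h_j\mathring k_j-\bar h_j\bar k_j|.$$

By exchangeability, (2.14), (2.20) and the independence of $H$ and $K$,

$$E|B_2\mathring k_j|^2=E(|B_2|^2K)\lesssim\varepsilon_n(EH\cdot EK+E\mathcal E^2)\lesssim\varepsilon_n\delta_n.$$

The term with $B_1$ is symmetric. The other terms are controlled by (2.19), (2.22) and (2.15). Altogether, $E|\tilde r_j|^2=O(1/n)+o(a_nb_n)$.

The modulus of $\rho_j/(1-\beta\bar h_j\bar k_j)$ is at least some $c\eta^C$. The function $\log^*x=\log\max(|x|,c\eta^C)$ has a bounded Lipschitz constant. So (2.1) and (2.2) give

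$$L_n(f)-\Phi(\bar h_j\bar k_j)=L_n^{(j)}(f)+\int\log^*B_0^{(j)}\,d\sigma+\int O(|\tilde r_j|)\,d|\sigma|.$$

The first two terms on the right do not involve observation $j$. The Efron–Stein inequality over the $n$ independent observations now yields (2.24).

We have $|E\bar h_j|\le CE\tilde h_j^2\le Ca_n$, and hence $E\Phi(\bar h_j\bar k_j)=O(a_nb_n)$. By (2.17) with $G=\Phi^2$, the sum in (2.24) has variance $\int\Phi^2d\nu_n+o(1+\tau_n)$.

Applied to Gaussian entries, this shows that $\operatorname{Var}L_n^g(f)=O(1)$. Thus the second sequence in (1.6) is tight, and it suffices to compare characteristic functions along subsequences.

If $\tau_n\to\infty$, we use that the summands in (2.24) are i.i.d. and bounded. Both variables in (1.6) then have characteristic function

$$\exp\Big(-\frac{\theta^2}{2\tau_n}\int\Phi^2d\nu_n\Big)+o(1).$$

It remains to prove (1.5), and to treat (1.6) for bounded $\tau_n$.

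## 2.5 Step 5: From Gaussian rows to general rows

The assertions are symmetric in $X$ and $Y$. Passing to subsequences, we may assume that $b_n\le a_n$.

Take an array in which $X$ is intact and $Y$ has $p_2-1$ rows. Append an independent row $y$, either original or Gaussian, and let $E_y$ denote expectation over this row. By (2.4), the statistic increases by $\int\log|m|\,d\sigma+\Psi$, where

$$\Psi=\int\log|1+\zeta|\,d\sigma,\qquad\zeta=\frac{y^TNy}{y^TRy}.$$

Here $\zeta$ and $(1+\zeta)^{-1}$ are bounded.

Put $t=(1-c_2)\sum_j\mathring h_j\hat y_j^2$, which lies in $\mathcal I$. Separate the diagonal and off-diagonal parts of the two forms:

$$\bar r^{-1}\hat y^TN\hat y=-\beta t+U_0+V_0,\qquad\bar r^{-1}\hat y^TR\hat y=1+U_1+V_1.$$

Here $V_0,V_1$ are the off-diagonal parts. Each of $t,U_0,U_1$ is a linear combination of the $\hat y_j^2$ whose coefficients are bounded and sum to zero. We have the exact identity

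$$\zeta+\beta t=U_0+V_0-\zeta(U_1+V_1).\tag{2.25}$$

Call a bounded variable *small* if its second moment is $O(\delta_n)$, and *negligible* if its second moment is $o(\delta_n)$. Write $o_1(x)$ for a variable whose $L^1$ norm is $o(x)$. A small variable times a negligible one is $o_1(\delta_n)$.

By Lemma 3, (2.14) and $b_n\le a_n$, the variables $t,U_1,V_0,V_1$ are small. By (2.23), $U_0$ is negligible. Hence $\zeta$ is small. Since $E|V_i|^4=o(1/n)$, the product of $V_i$ with a small variable is negligible.

Given $y$, the variables $t$ and $U_1$ are independent. Exchangeability of the leverages gives $E(t^2\mid y)\le Ca_n\sum\hat y_j^4$ and $E(U_1^2\mid y)\le Cb_n$. Thus $tU_1$ is negligible. It also gives $E(\sum\mathring h_j\mathring k_j)^2\le C\tau_n$, so by Lemma 3,

$$E|E_y(tU_1)|\le Cb_n\sqrt{\tau_n}/n=o(\delta_n).\tag{2.26}$$

**The variable $\zeta U_1$ is negligible.** On the event $\hat y^TR\hat y\ge c$ we have $|\zeta|\lesssim|t|+|U_0|+|V_0|$, and the preceding facts suffice. For a Gaussian row the complementary event has exponentially small probability.

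For an original row, use the notation of Step 2, with the columns of $R$ as the family and $A$ proportional to $N$. Let $\mathcal A$ be the event that $R_{jj}<\bar r/2$ for some $j\in J$. This event is independent of $X$, and $E(|J|1_{\mathcal A})\le Cb_n^2$ by (2.14).

We bound the three terms of (2.11) on $\mathcal A$. The first contributes $O(b_n\delta_n)$, because $u_0$ is independent of $J$ and $P(J\ne\emptyset)\le Cb_n$. By (2.21), the second contributes $O(a_nb_n^2+b_n(\varepsilon_na_n+\delta_n))$. By (2.12) and (2.13), the third contributes $O(b_n/n)$. Hence $E(|\zeta|^21_{\mathcal A})=o(\delta_n)$.

Outside $\mathcal A$, and when $\Omega\le1/2$, we have $|Ry|^2\ge\bar r|y-y^0|^2/4$. Also $|Ry|^2\ge cn$, by (2.3) for the enlarged array. If moreover $|y^0|^2\le5n$, these bounds give $\hat y^TR\hat y\ge c$. Finally, $P(\Omega>1/2)\le Cb_n/n$, and $P(|y^0|^2>5n)\le Cb_n^3$ by Bennett's inequality. Both probabilities are $o(\delta_n)$, which proves the claim.

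**Expansion of one replacement.** By (2.25), $Z:=\zeta+\beta t$ equals $V_0$ plus a negligible variable. Insert $\zeta=-\beta t+Z$ on the right of (2.25). Lemma 3 and (2.26) then give

$$E_yZ=-E_y(V_0V_1)+o_1(\delta_n).$$

Taylor's formula gives

$$\log|1+\zeta|-\log|1-\beta t|=\Re\big(Z+\beta tZ-Z^2/2\big)+O\big(|Z|(t^2+|Z|^2)\big).$$

The remainder is $o_1(\delta_n)$, because $tZ$ and $Z^2$ are negligible. Also $E_y(tZ)=o_1(\delta_n)$ by Lemma 3.

Integrating in $z$, we obtain $\Psi=\Phi(t)+\chi$. Here $\chi$ is the off-diagonal form $V_*=\int\Re V_0\,d\sigma$ plus a negligible variable, and

$$E_y\chi=-\int\Re E_y(V_0V_1+V_0^2/2)\,d\sigma+o_1(\delta_n),\qquad E_y\chi^2=E_yV_*^2+o_1(\delta_n).$$

By Lemma 3(iii), these equal $\Theta_1+o_1(\delta_n)$ and $\Theta_2+o_1(\delta_n)$, where $\Theta_1,\Theta_2=O(1/n)$ are the same for both laws of $y$. The terms $E_y(t\chi)$, $t^2\chi$, $t\chi^2$ and $\chi^3$ are all $o_1(\delta_n)$. Therefore, for bounded $\theta$,

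$$\begin{aligned}E_y\Psi&=E_y\Phi(t)+\Theta_1+o_1(\delta_n),\\E_ye^{i\theta\Psi}&=E_ye^{i\theta\Phi(t)}+i\theta\Theta_1-\tfrac12\theta^2\Theta_2+o_1(\delta_n).\end{aligned}\tag{2.27}$$

For a Gaussian row, $E_yt=0$ and $E_yt^2\le CH/n$. The first terms on the right are then $o_1(1/n)$ and $1+o_1(1/n)$.

From now on $t$ refers to an original row. Put $\phi=E_ye^{i\theta\Phi(t)}$. This depends on $X$ only, and $E|\phi-1|\to0$. Let $L^{(l)}$ be the statistic with $l$ original and $p_2-l$ Gaussian rows. Given $X$, the variable $L^{(0)}$ has the law of $L_n^g(f)$.

By (2.27), the expectation of $e^{i\theta L^{(l)}}\phi^{p_2-l}$ changes by $o(\delta_n)$ when $l$ increases by one. Summing over $l$, and doing the same for the means, we obtain

$$\begin{aligned}EL_n(f)&=EL_n^g(f)+p_2E\Phi(t)+o(1+\tau_n),\\Ee^{i\theta L_n(f)}&=Ee^{i\theta L_n^g(f)}\,E\phi^{p_2}+o(1+\tau_n).\end{aligned}\tag{2.28}$$

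**Identification of the extra term.** Let $G\in\mathcal G$. By Lemma 3(i), exchangeability and $\sum\mathring h_j=0$, replacing $\hat y_j^2$ by $\ell(y_j)$ changes $t$ by a term of conditional second moment $o(b_n)H$. Lemma 4 and (2.16) therefore give

$$p_2E_yG(t)=\sum_jG^*(\mathring h_j)+o_1(1+\tau_n)=\sum_jG^*(\bar h_j)+o_1(1+\tau_n).$$

The last sum has i.i.d. terms and variance at most $Cb_n\tau_n$. By (2.17),

$$p_2E_yG(t)=\int G\,d\nu_n+o_1(1+\tau_n).$$

Recall that $E_yt=0$. The choice $G(t)=\Phi(t)-\Phi'(0)t$ turns the first line of (2.28) into (1.5).

If $\tau_n$ is bounded, the choice $G(t)=e^{i\theta\Phi(t)}-1-i\theta\Phi'(0)t$ gives $E\phi^{p_2}=\exp(\int G\,d\nu_n)+o(1)$. Combining this with (2.28) and (1.5) shows that the two characteristic functions in (1.6) differ by $o(1)$. This completes the proof of Theorem 1.

# 3 Proofs of Theorems 2 and 3

## 3.1 Proof of Theorem 3

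The tail condition gives $E\min(Y_{11}^4,s^4)=o(s)$, that is, $nb_n^2\to0$. Only this consequence is used. By conditioning and passing to subsequences, we may take $X$ deterministic, of rank $p_1$, with $b_nnH\to0$. The facts about $M$ in Step 1 and the bound $EK\le Cb_n$ do not use the law of $X$.

We claim that, in the arrays of Step 5,

$$\sum_jE|N_{jj}|^2\lesssim nb_n+nH.\tag{3.1}$$

Put $\bar m=\operatorname{tr}M/n$. Since $N_{jj}=(M_{jj}-\bar m)/m+\mathring k_j$, it suffices to bound $\sum_jE|M_{jj}-\bar m|^2$.

Delete a row $y$ of either kind, and consider the rank one update $M-M^+$ of (2.4) that restores it. Its Frobenius norm is bounded. By Lemma 3, the event $\mathcal B=\{\hat y^TR\hat y<\bar r/2\}$ has probability at most $C(b_n^2+1/n)\le C/n$. Outside $\mathcal B$, the number $(\hat y^TM\hat y)^{-1}$ is bounded. Lemma 3 also gives, for every matrix $A$,

$$E_y|\hat y^TA\hat y-n^{-1}\operatorname{tr}A|^2\le Cb_n\|A\|_F^2/n.\tag{3.2}$$

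In particular $E_y|(M\hat y)_j|^4\lesssim b_n/n$, so $\sum_jE|(M-M^+)_{jj}|^2\lesssim b_n$. By the Efron–Stein inequality over the rows,

$$\sum_j\operatorname{Var}M_{jj}\lesssim nb_n.$$

For the mean, let $g=1_{\mathcal B^c}(\hat y^TM\hat y)^{-1}-\bar m^{-1}$. By (3.2), $E_y|g|^2\lesssim b_n$. Testing against matrices $A$ with $\|A\|_F=1$ and using (3.2) again, we get $\|E_y(g\hat y\hat y^T)\|_F\lesssim\sqrt{b_n/n}$. Also $\|E\hat y\hat y^T-I/n\|_F\le C/n$. Hence, for both laws of $y$,

$$\big\|E(M-M^+)-E(M^2/\operatorname{tr}M)\big\|_F\lesssim\sqrt{b_n/n}.$$

Replacing all rows by Gaussian ones therefore changes $EM$ by $O(\sqrt{nb_n})$ in Frobenius norm.

For Gaussian rows, $EM$ commutes with every orthogonal matrix that commutes with $P_x$. It is thus a combination of $I$ and $P_x$ with bounded coefficients. Its centered diagonal has squared norm $O(nH)$. This proves (3.1).

Now repeat the expansion of Step 5 with $\delta_n$ replaced by $1/n$, with $t=0$, and with $U_0$ the whole diagonal part of $\bar r^{-1}\hat y^TN\hat y$. By (3.1) and Lemma 3,

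$$E|U_0|^2+EU_1^2\lesssim b_n^2+b_nH=o(1/n).$$

So $U_0$, $U_1$ and $\zeta U_1$ are negligible, and Step 3 is not needed. We obtain (2.27), and hence $Ee^{i\theta L_n(f)}-Ee^{i\theta L_n^g(f)}\to0$ for every smooth $f$. Since $L_n^g(f)-EL_n^g(f)$ is tight, normal theory is valid for $f$.

Suppose finally that $\lim(c_1+c_2)<1$. For Gaussian data, the matrix obtained by stacking $X$ and $Y$ has a bounded condition number with probability tending to one. Thus, for some $c>0$, we have $\lambda_1\le1-2c$ with probability tending to one.

Take a smooth $f_0\ge0$ that vanishes on $[0,1-2c]$ and equals one on $[1-c,1]$. By what was just proved, $L_n(f_0)\to0$ in probability. So $\lambda_1\le1-c$ with probability tending to one for our data as well. On $[0,1-c]$, the functions $\log(1-x)$ and $x/(1-x)$ agree with functions in $C^\infty[0,1]$. This completes the proof.

## 3.2 Proof of Theorem 2

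The number $na_n$ is comparable to $E\min(X_{11}^4,n^2)$, and likewise for $nb_n$. Hence (i) is equivalent to $\tau_n\to0$.

Assume that $\tau_n\to0$. By symmetry and passage to subsequences, we may assume that $b_n\le a_n$. Then $nb_n^2\to0$, and (1.7) follows from (2.14). The proof of Theorem 3 gives (ii) and the last assertion. Clearly (ii) implies (iii).

Suppose that $\tau_n$ does not tend to zero, and take $f(x)=x$. If $\tau_n\to\infty$ along a subsequence, Remark 1 shows that no sequence of translates of $L_n(f)$ is tight. But $L_n^g(f)-EL_n^g(f)$ is tight, so (iii) fails.

If $\tau_n$ has a finite positive limit along a subsequence, Theorem 1 gives

$$|Ee^{i\theta L_n(f)}|=|Ee^{i\theta L_n^g(f)}|\exp\Big(-\int(1-\cos\theta t)\,\nu_n(dt)\Big)+o(1).$$

For a small fixed $\theta>0$, the first factor on the right is at least $1/2$, and the second is at most $e^{-c\theta^2\tau_n}$. So (iii) fails again, and the proof is complete.

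# 4 Conclusion

Under finite second moments, the departure of $L_n(f)$ from normal theory is measured by the single number $\tau_n$. It is produced by observations whose leverages are atypical in both data sets.

Two questions remain open. When $\tau_n\to\infty$, formula (1.5) gives only the leading term of the bias, so the central limit theorem is centered at the exact mean. Also, the Wilks and Lawley–Hotelling statistics, whose test functions are singular at one, are treated here only under condition (i) of Theorem 2 or the hypotheses of Theorem 3.

# 5 Appendix

**Lemma 1** (Tikhomirov (2016)). *Fix $\gamma<1$ and a real distribution that is not a point mass. There is $c>0$ such that, for all large $n$ and all $p\le\gamma n$, a $p\times n$ matrix with i.i.d. entries of this distribution has smallest singular value at least $c\sqrt n$ with probability at least $1-e^{-cn}$.*

**Lemma 2** (see Boucheron, Lugosi and Massart (2013)). *Let $Z_1,\dots,Z_r$ be independent, and let $Z$ be a square integrable function of them.*

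*(i) (Efron–Stein) If $Z^{(i)}$ does not depend on $Z_i$, then $\operatorname{Var}Z\le\sum_iE|Z-Z^{(i)}|^2$.*

*(ii) (Bounded differences) If $Z$ is real and changing one argument changes it by at most $d$, then $P(Z-EZ\ge x)\le\exp(-2x^2/(rd^2))$ for $x>0$.*

*(iii) (Bennett) If $0\le Z_i\le1$ and $\sum EZ_i^2\le s$, then $P(\sum(Z_i-EZ_i)\ge x)\le(es/x)^x$ for $x>0$.*

**Lemma 3.** *Let $y\in\mathbb R^n$ have i.i.d. entries, distributed as $Y_{11}$ or centered Gaussian. For $a\in\mathbb C^n$ with $\sum a_j=0$, put $U_a=\sum a_j\hat y_j^2$. For a complex symmetric $A$ with zero diagonal, put $V_A=\hat y^TA\hat y$.*

*(i) $E\hat y_1^4\le Cb_n/n$ and $E\hat y_1\hat y_2=o(n^{-2})$. For entries distributed as $Y_{11}$, $E(\hat y_1^2-\ell(y_1))^2=o(b_n/n)$.*

*(ii) $EU_a=0$, and $EU_aU_{a'}=\vartheta_n\sum a_ja_j'$ with $0\le\vartheta_n\le E\hat y_1^4$. Also $E|V_A|^2\le C\|A\|_F^2/n^2$.*

*(iii) Uniformly for $\|A\|,\|A'\|,\max|a_j|\le1$, each of*

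$$EV_A,\qquad EU_aV_A,\qquad EV_AV_{A'}-2n^{-2}\operatorname{tr}AA',\qquad E|V_A|^4$$

*is $o(1/n)$.*

*Proof.* The ratio $\hat y_1^2/\ell(y_1)$ lies between $1$ and $n/\sum_{j>1}y_j^2$. The latter is independent of $y_1$, tends to one in probability, and exceeds $2$ with exponentially small probability. This gives the two assertions of (i) that involve $b_n$. The assertions on $U_a$ follow from exchangeability, with $\vartheta_n=E\hat y_1^4-E\hat y_1^2\hat y_2^2$.

Put $m_{k_1\dots k_r}=E\prod_{i\le r}\hat y_i^{k_i}$ and $\pi_k=\sum_j\hat y_j^k$. By inclusion and exclusion, $n(n-1)\cdots(n-r+1)m_{k_1\dots k_r}$ is the expectation of a fixed polynomial in the $\pi_k$. Here $\pi_2=1$, and for $k\ge3$ we have $|\pi_k|\le1$ and $\pi_k\to0$ in probability. Further, $\pi_1\Rightarrow N(0,1)$. All its moments converge, because a tight sequence of self-normalized i.i.d. sums is uniformly sub-Gaussian (Giné, Götze and Mason (1997), Theorem 2.5).

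Thus $m_{k_1\dots k_r}=O(n^{-r})$, and it is $o(n^{-r})$ if some $k_i\ge3$. Moreover $m_{11}=o(n^{-2})$ and $m_{22}\sim n^{-2}$. With $\mathbf 1=(1,\dots,1)^T$, direct expansion gives

$$EV_A=m_{11}\mathbf 1^TA\mathbf 1,\qquad EU_aV_A=2(m_{31}-m_{211})a^TA\mathbf 1,$$

$$EV_AV_{A'}=(2m_{22}+O(n^{-3}))\operatorname{tr}AA'+O(n^{-3})\mathbf 1^TAA'\mathbf 1+O(n^{-4})(\mathbf 1^TA\mathbf 1)(\mathbf 1^TA'\mathbf 1).$$

These formulas prove everything except the bound on $E|V_A|^4$.

For that bound, group the terms by the loopless multigraph formed by their four index pairs. Suppose it has $r$ vertices and $s$ components. Summing along a spanning forest with $\sum_l|A_{jl}|\le\sqrt n$ bounds its contribution by $Cn^{-(r-s)/2}$. This suffices if $r-s\ge3$. If $r-s=2$, some edge is repeated. Putting it in the forest and using $\sum_l|A_{jl}|^2\le1$ gains a factor $n^{-1/2}$. If $r-s=1$, the contribution is at most $Cnm_{44}=o(1/n)$. $\square$

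**Lemma 4.** *Let $G\in\mathcal G$, let $y_1,\dots,y_n$ be independent copies of $Y_{11}$, and let $w_1,\dots,w_n\in[-1,1]$. Then*

$$\Big|EG\Big(\sum_jw_j(\ell(y_j)-E\ell(y_j))\Big)-\sum_jEG(w_j\ell(y_j))\Big|\le C\Big(b_n^2+\frac1n\Big)\frac1n\sum_jw_j^2 .$$

*Proof.* Let $Z_j$ be the centered summands, $\Sigma_j=Z_1+\dots+Z_j$, and $s=\sum EZ_j^2\le b_nn^{-1}\sum w_j^2$. By Taylor's formula,

$$E\big[G(\Sigma_j)-G(\Sigma_{j-1})-G(Z_j)\big]=E\,Z_j^2\int_0^1(1-r)\big[G''(\Sigma_{j-1}+rZ_j)-G''(rZ_j)\big]dr.$$

This is at most $CsEZ_j^2$ in modulus, because $\Sigma_{j-1}$ is centered and independent of $Z_j$. Summing over $j$ gives $Cs^2$. Finally, $E\ell(y_j)\le1/n$, so removing the centering changes $EG(Z_j)$ by at most $Cw_j^2/n^2$. $\square$
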